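# LEVEL AVERAGES AND THE TIGHTEST PENALTY BOUNDS FOR PROBABILISTIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

ABSTRACT:

Contamination bounds require an optimal value that is concave in the probability distribution. Branda and Dupačová therefore replace a probabilistic (chance-constrained) program by an expected-penalty program with fixed constraints. We ask how small the value of such a substitute can be if it must bound the original optimal value from above for every distribution. The programs considered have one joint probabilistic constraint at risk level $\varepsilon$ and a nonnegative nonrandom objective. Their optimal value averaged over the levels in $(0,\varepsilon)$ is itself the value of such a substitute, so it satisfies global contamination bounds. For homogeneous convex covering programs with $\varepsilon\le 1/2$, no substitute falls below one quarter of this average, and the constant is best possible. For the same programs, an explicit convex substitute is within a factor 4 of the best one. For linear programs with nonnegative data and random right-hand sides, we also find the least $r$ such that simple recourse with coefficient $r/\varepsilon$ gives an upper bound for all distributions and all $\varepsilon$.

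Key words: Probabilistic constraints, contamination technique, penalty functions, concave majorant, covering programs

MSC: 90C15, 90C31, 90C25

## 1 Modeling issues

Random constraints can be handled by prescribing the probability with which they hold, or by charging an expected penalty for their violation. The two models respond quite differently to a change of the probability distribution.

### 1.1 Probabilistic programs

Throughout the paper the data are

- a nonempty closed set $\mathcal X\subset\mathbb R^n$ and a continuous objective $f:\mathcal X\to[0,\infty)$ with compact level sets, which does not depend on the distribution;
- a Borel set $\Omega$ of scenarios in a Euclidean space;
- functions $g_k(x,\omega)$, $k=1,\dots,m$, continuous in $x$ and measurable in $\omega$.

A decision $x$ *serves* $\omega$ if $g_k(x,\omega)\le0$ for all $k$; otherwise it *fails* $\omega$. Let $V(x,P)$ be the probability of failure under a distribution $P$ on $\Omega$. For $\varepsilon\in(0,1)$, the probabilistic program is

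$$\psi_\varepsilon(P):=\min\{f(x):x\in\mathcal X,\ V(x,P)\le\varepsilon\},\tag{1}$$

with $\min\emptyset=+\infty$. By Fatou's lemma $V(\cdot,P)$ is lower semicontinuous, so a finite minimum is attained. We write $I(\cdot)$ for indicators and $\Delta_\omega$ for the point mass at $\omega$.

### 1.2 Substitutes with fixed constraints

The contamination technique [4] follows an optimal value along the segment $P_\lambda=(1-\lambda)P+\lambda Q$, $0\le\lambda\le1$. It applies to programs

$$\inf_{y\in\mathcal Y}E_P\,\theta(y,\omega)\tag{2}$$

in which $\mathcal Y$ and $\theta$ do not depend on $P$. The optimal value of (2) is an infimum of linear functions of $P$, hence concave. The value (1) is not concave in general. When the feasible set depends on $P$, local contamination bounds are available under additional assumptions [5, 6].

Branda and Dupačová [2] proposed to apply the technique to a penalty problem instead of (1). They justify this by an asymptotic equivalence of the two problems, extending a result of [8]. For a fixed penalty coefficient, however, the resulting bounds need not hold for (1), and the choice of the coefficient is left open. This suggests looking for the best substitute for which they do hold.

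Call (2) a *safe substitute* at level $\varepsilon$ if its optimal value is at least $\psi_\varepsilon(P)$ for every $P$ on $\Omega$. Upper contamination bounds for a safe substitute are then valid for (1), whatever $Q$ is used. Each of its random objectives $h=\theta(y,\cdot)$ is a *bounding function*, that is, a measurable $h:\Omega\to[0,\infty]$ with

$$E_Rh\ge\psi_\varepsilon(R)\quad\text{for every distribution }R\text{ on }\Omega.\tag{3}$$

The least value that a safe substitute can have at $P$ is therefore

$$\hat\psi_\varepsilon(P):=\inf\{E_Ph:\ h\text{ satisfies (3)}\}.\tag{4}$$

If $\Omega$ is finite and $P$ has full support, every finite concave majorant of $\psi_\varepsilon$ has an affine support at $P$. No such majorant is then below (4).

Our question is how large (4) is, and whether a tractable program comes close to it. The answer is expressed through the *level average*

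$$\bar\psi_\varepsilon(P):=\frac1\varepsilon\int_0^\varepsilon\psi_\delta(P)\,d\delta .\tag{5}$$

The decision is optimized separately at each level $\delta$, so (5) is not the value of a CVaR-constrained program.

The case $\min\{x\ge0:P(\omega\le x)\ge1-\varepsilon\}$ is known. Here (1) is a quantile and (5) is the CVaR, which has a minimization formula [14] and is concave in $P$ [7]. Results on posterior quantiles [12, 18] imply that CVaR is the least concave majorant. We have not found the question studied for general programs.

Other approximation results concern different notions of optimality. The CVaR constraint is the best convex approximation obtained by majorizing the failure indicator [13]. Scenario-wise scaling can make it exact for a given discrete $P$, but optimizing the scaling is NP-hard [11]. For covering programs, Xie and Ahmed [17] obtain bicriteria guarantees by scaling the solution of a convex relaxation, and we borrow this device. The average (5) resembles the objective of min-sum ordering problems, where a factor 4 appears in the analysis of greedy algorithms [9, 10]. These works do not compare with bounds that are valid for all distributions.

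Section 2 shows that (5) is the value of a safe substitute. Section 3 contains the main result: for the covering programs defined there and $\varepsilon\le1/2$, we have $\hat\psi_\varepsilon\le\bar\psi_\varepsilon\le4\hat\psi_\varepsilon$, and the constant 4 is sharp. Section 4 returns to the simple recourse penalty used in [2].

## 2 Contamination of the level average

Exchange the roles of cost and risk by putting

$$\pi(z,P):=\min\{V(x,P):x\in\mathcal X,\ f(x)\le z\},\qquad z\ge0,$$

with $\pi(z,P)=1$ if no such $x$ exists. This function is nonincreasing in $z$ and concave in $P$.

Consider also the program of type (2) whose decisions are a number $t\ge0$ and a Borel path $z\mapsto x_z\in\mathcal X$, $z\ge t$, with $f(x_z)\le z$. Its random objective is

$$h(\omega)=t+\frac1\varepsilon\int_t^\infty I(x_z\text{ fails }\omega)\,dz.\tag{6}$$

One decision is prepared for each budget, and a scenario is charged for the budgets at which it is not served.

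**Theorem 1** *For the data of Section 1.1 and $\varepsilon\in(0,1)$,*

$$\bar\psi_\varepsilon(P)=\frac1\varepsilon\int_0^\infty\min\{\varepsilon,\pi(z,P)\}\,dz=\min_{t\ge0}\Big[t+\frac1\varepsilon\int_t^\infty\pi(z,P)\,dz\Big].\tag{7}$$

*Moreover, $\bar\psi_\varepsilon(P)$ is the infimum of $E_Ph$ over the functions (6). Hence $\psi_\varepsilon\le\hat\psi_\varepsilon\le\bar\psi_\varepsilon$, and for every $Q$, every $\lambda\in[0,1]$ and every $h$ of the form (6),*

$$(1-\lambda)\bar\psi_\varepsilon(P)+\lambda\bar\psi_\varepsilon(Q)\le\bar\psi_\varepsilon(P_\lambda)\le(1-\lambda)E_Ph+\lambda E_Qh.\tag{8}$$

Proof:
Since the minima are attained, $\psi_\delta(P)>z$ holds if and only if $\pi(z,P)>\delta$. Measuring this set of pairs $(\delta,z)$ in both orders gives the first equality in (7).

For every $t$ we have $\int_0^\infty\min\{\varepsilon,\pi\}\,dz\le\varepsilon t+\int_t^\infty\pi\,dz$. Equality holds at $t=\psi_\varepsilon(P)$ if this number is finite; otherwise all terms are infinite. This gives the second equality.

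For (6), $E_Ph=t+\varepsilon^{-1}\int_t^\infty V(x_z,P)\,dz\ge\bar\psi_\varepsilon(P)$. Conversely, let $t=\psi_\varepsilon(P)<\infty$ and $\eta>0$. On $[t+j\eta,t+(j+1)\eta)$, $j=0,1,\dots$, let $x_z$ attain $\pi(t+j\eta,P)$. By monotonicity,

$$\int_t^\infty V(x_z,P)\,dz\le\eta+\int_t^\infty\pi(z,P)\,dz.$$

So the infimum equals $\bar\psi_\varepsilon(P)$. Finally, $\bar\psi_\varepsilon\ge\psi_\varepsilon$ because $\psi_\delta$ is nonincreasing in $\delta$. Thus (6) defines a safe substitute, and (8) follows from concavity. ∎

No convexity of the program is needed. The right-hand side of (8) also bounds $\psi_\varepsilon(P_\lambda)$. When the averages are finite, a lower bound for $\psi_\varepsilon(P_\lambda)$ follows by inserting (8) into

$$\psi_\varepsilon\ge\frac{\varepsilon'\bar\psi_{\varepsilon'}-\varepsilon\bar\psi_\varepsilon}{\varepsilon'-\varepsilon},\qquad\varepsilon<\varepsilon'<1.$$

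EXAMPLE 1.
Take $\min\{x\ge0:P(\omega\le x)\ge1-\varepsilon\}$ with $P=\Delta_0$ and $Q=\Delta_1$. Then $\psi_\varepsilon(P_\lambda)=I(\lambda>\varepsilon)$ is a step function of $\lambda$. The level average $\bar\psi_\varepsilon(P_\lambda)=\min\{1,\lambda/\varepsilon\}$ is its least concave majorant.

## 3 Lower bounds for safe substitutes

We now ask how far a safe substitute can go below the level average. The method is to test (3) on discrete distributions. This shows that scenarios with small $h$ can be served together at small cost.

### 3.1 Convex programs

The first result uses Helly's theorem, in the way familiar from the scenario approach [3].

**Theorem 2** *Assume that*

- *(i) $\mathcal X$, $f$ and all $g_k(\cdot,\omega)$ are convex;*
- *(ii) every finite set of scenarios is served by some $x\in\mathcal X$;*
- *(iii) $n\varepsilon<1$.*

*Then $\bar\psi_{n\varepsilon}(P)\le\hat\psi_\varepsilon(P)\le\bar\psi_\varepsilon(P)$ for every $P$.*

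Proof:
Only the first inequality is new. Let $h$ satisfy (3) with $\tau:=\inf h<\infty$. Fix $\kappa>0$ and put $S=\{h\le\tau+\kappa\}$ and $z=\tau+n\varepsilon\kappa$.

Take $\omega_1,\dots,\omega_n\in S$, a number $\varepsilon'\in(\varepsilon,1/n]$, and $\omega_0$ with $h(\omega_0)\le\tau+\eta$, where $\eta>0$. Every decision feasible for

$$R=\varepsilon'\sum_{i=1}^n\Delta_{\omega_i}+(1-n\varepsilon')\Delta_{\omega_0}$$

serves $\omega_1,\dots,\omega_n$. By (3), one of them costs at most $\tau+n\varepsilon'\kappa+\eta$. Let $\varepsilon'\downarrow\varepsilon$ and $\eta\downarrow0$. By compactness, some decision of cost at most $z$ serves $\omega_1,\dots,\omega_n$.

Consider the compact convex set $\{x\in\mathcal X:f(x)\le z\}$ and the closed convex sets $\{x\in\mathcal X:x\text{ serves }\omega\}$, $\omega\in S$. By the above and (ii), any $n+1$ of them intersect. By Helly's theorem all of them do, so

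$$\pi(\tau+n\varepsilon\kappa,P)\le P(h>\tau+\kappa).$$

Formula (7) at level $n\varepsilon$ with $t=\tau$ now gives $\bar\psi_{n\varepsilon}(P)\le\tau+\int_0^\infty P(h>\tau+\kappa)\,d\kappa=E_Ph$. ∎

Since $f\ge0$, it follows that $\bar\psi_\varepsilon\le n\hat\psi_\varepsilon$. Some dependence on the dimension is unavoidable.

EXAMPLE 2.
Let $\mathcal X=[0,1]^n$ and $f(x)=n/(n+1-\sum_ix_i)$. Scenario $\omega=i\in\{1,\dots,n\}$ requires $x_i\ge1$, and scenario $\omega=0$ requires nothing. Serving all but $j$ of the nonzero scenarios costs $n/(j+1)$. If each of them has probability $\varepsilon/n$, then

$$\bar\psi_\varepsilon(P)=1+\tfrac12+\dots+\tfrac1n.$$

On the other hand, $h=1+I(\omega\ne0)/\varepsilon$ satisfies (3). Indeed, let $q=R(\omega\neq0)$. If $q\le\varepsilon$, take $x=0$. Otherwise omit the $\lfloor n\varepsilon/q\rfloor$ least probable nonzero scenarios, which leaves a cost below $q/\varepsilon$. Hence $\hat\psi_\varepsilon(P)\le E_Ph=2$.

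### 3.2 Covering programs

We call (1) a *covering program* if

- $\mathcal X$ is a convex cone, and $f$ is convex, positively homogeneous and positive away from the origin;
- $g_k(x,\omega)=b_k(\omega)-G_k(x,\omega)$, where $b_k\ge0$ and $G_k(\cdot,\omega)$ is nonnegative, concave and positively homogeneous on $\mathcal X$.

The main instance is

$$\min\{c^\top x:x\ge0,\ P(T(\omega)x\ge b(\omega))\ge1-\varepsilon\}$$

with $c>0$ and $T(\omega)\ge0$. Right-hand sides can be replaced by their positive parts, and nonrandom covering constraints can be included among the rows. The numerical example of [2] is of this type.

Define a penalty with a safety margin,

$$\vartheta(x,\omega):=\max_{k:\,b_k(\omega)>0}\Big[2-\frac{G_k(x,\omega)}{b_k(\omega)}\Big]^+,$$

the maximum over an empty set being 0. Then $x$ serves $\omega$ if and only if $\vartheta(x,\omega)\le1$. Let $Z$ be the set of positive rationals, and consider the *convex* program of type (2)

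$$\Phi_\varepsilon(P):=\inf\Big\{t+\frac1\varepsilon E_P\sup_{z\in Z}z\,\vartheta(x_z,\omega)\ :\ t\ge0,\ x_z\in\mathcal X,\ f(x_z)\le t+z\ \ \forall z\in Z\Big\}.\tag{9}$$

**Theorem 3** *For a covering program, $\varepsilon\le1/2$ and every $P$,*

$$\psi_\varepsilon(P)\le\hat\psi_\varepsilon(P)\le\bar\psi_\varepsilon(P)\le\Phi_\varepsilon(P)\le4\,\hat\psi_\varepsilon(P).\tag{10}$$

*In particular, (9) is a safe substitute, and its value is at most four times that of any other safe substitute.*

Proof:
Take a feasible point of (9) and put $K(\omega)=\sup_zz\,\vartheta(x_z,\omega)$. If $K(\omega)\le z$, then $x_z$ serves $\omega$. So $\pi(t+z,P)\le P(K>z)$ for $z\in Z$ and, by monotonicity, for almost all $z>0$. By (7), $\bar\psi_\varepsilon(P)\le t+E_PK/\varepsilon$. This proves the third inequality; the first two are in Theorem 1.

For the last inequality, let $h$ satisfy (3) with $\tau:=\inf h<\infty$, and put $\kappa(\omega)=4\varepsilon(h(\omega)-\tau)$. We claim that for each $z\in Z$ there is $x_z$ in the compact convex set $B=\{x\in\mathcal X:f(x)\le4\tau+z\}$ such that

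$$\frac{G_k(x_z,\omega)}{b_k(\omega)}\ge2-\frac{\kappa(\omega)}z\quad\text{whenever }b_k(\omega)>0\text{ and }h(\omega)<\infty.\tag{11}$$

Given the claim, the point $t=4\tau$, $(x_z)_{z\in Z}$ is feasible in (9). Its random objective is at most $4\tau+\kappa/\varepsilon=4h$, as required.

By compactness it suffices to satisfy (11) for finitely many pairs $(k_i,\omega_i)$. Write $a_i(x)=G_{k_i}(x,\omega_i)/b_{k_i}(\omega_i)$. These functions are concave and continuous. By the minimax theorem [15], it suffices to find, for each probability vector $p$, a point of $B$ at which

$$\sum_ip_ia_i\ge2-\bar\kappa/z,\qquad\bar\kappa:=\sum_ip_i\kappa(\omega_i).$$

Choose $\omega_0$ with $h(\omega_0)\le\tau+\eta$ and put

$$R=2\varepsilon\sum_ip_i\Delta_{\omega_i}+(1-2\varepsilon)\Delta_{\omega_0}.$$

By (3), some decision feasible for $R$ costs at most $\tau+\bar\kappa/2+\eta$. The indices $i$ for which it fails $\omega_i$ have total $p$-weight at most $1/2$. Since $a_i\ge0$, this decision satisfies $\sum_ip_ia_i\ge1/2$. Letting $\eta\downarrow0$, we obtain $x\in\mathcal X$ with

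$$f(x)\le\tau+\bar\kappa/2,\qquad\sum_ip_ia_i(x)\ge1/2.$$

In particular $x\ne0$, so $\tau+\bar\kappa/2>0$. Multiplying $x$ by $(4\tau+z)/(\tau+\bar\kappa/2)$ gives a point of $B$ at which

$$\sum_ip_ia_i\ \ge\ \frac{4\tau+z}{2\tau+\bar\kappa}\ =\ 2-\frac{\bar\kappa}z+\frac{(z-\bar\kappa)^2+2\tau\bar\kappa}{z(2\tau+\bar\kappa)}\ \ge\ 2-\frac{\bar\kappa}z.$$

The claim follows. ∎

Thus, for covering programs, every safe substitute has value at least $\frac{\delta}{4\varepsilon}\psi_\delta(P)$ for each $\delta\le\varepsilon$. It must pay for rare scenarios that (1) ignores. The price is moderate if cost grows slowly with reliability: if $\psi_\delta\le(\varepsilon/\delta)^a\psi_\varepsilon$ for all $\delta\le\varepsilon$ and some $a\in[0,1)$, then $\Phi_\varepsilon\le4\psi_\varepsilon/(1-a)$.

For linear data and finite $\Omega$, program (9) can be approximated by a linear program. Let $x'$ serve all scenarios. Take $z_j=z_0(1+\eta)^j\in Z$ for $j\le J$, with $z_J\ge2f(x')$. Restrict $x_z$ to be $0$ for $z<z_0$, constant on each $[z_j,z_{j+1})$, and $2x'$ for $z\ge z_J$. The resulting linear program has $J$ copies of $x$, and its value lies between $\Phi_\varepsilon$ and $(1+\eta)\Phi_\varepsilon+2z_0/\varepsilon$.

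### 3.3 Sharpness of the constant

To show that 4 cannot be lowered, we need an inequality for weighted order statistics of Pareto variables.

**Lemma 1** *Let $Y_1,\dots,Y_\ell$ be independent with $\Pr(Y_i>y)=\min\{1,\sigma_i/y\}$, $\sigma_i>0$. For weights $x_i\ge0$ put*

$$Y=\inf\Big\{y\ge0:\sum_ix_iI(Y_i\le y)\ge1\Big\},\qquad C=\sum_i\frac{x_i}{\sigma_i}.$$

*Then $EY\ge4/C$. Moreover, for every integer $M\ge2$,*

$$E\min\{Y,1\}\ge\frac{4(1-1/M)}{C+M}.\tag{12}$$

Proof:
For the first assertion we may assume that all $x_i>0$ and $EY<\infty$. Then $\sum_ix_i>1$, since otherwise $Y\ge Y_1$ and $EY_1=\infty$. Put $S(y)=\Pr(Y>y)$ and

$$W(y)=\sum_ix_iI(\sigma_i\le y),\qquad H(y)=\int_0^y\frac{W(s)}s\,ds,\qquad u(y)=e^{H(y)}\int_y^\infty e^{-H(s)}ds.$$

The function $u$ is finite because $\sum_ix_i>1$. Since $W$ is nondecreasing, the function

$$\mu(y):=\frac{u(y)}y=\int_1^\infty\exp\Big(-\int_1^s\frac{W(yv)}v\,dv\Big)ds$$

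is nonincreasing. Also $u'=W\mu-1$ almost everywhere, and this derivative is bounded.

We first show that for each $i$,

$$E[u(Y)I(Y_i\le Y)]\le\int_{\sigma_i}^\infty\mu(y)S(y)\,dy.\tag{13}$$

Condition on the variables other than $Y_i$. Let $\alpha\le\beta\le\infty$ be the first $y\ge0$ at which $\sum_{l\ne i}x_lI(Y_l\le y)$ is at least $1-x_i$ and at least $1$, respectively. Then $\alpha<\infty$ and $Y=\min\{\beta,\max\{\alpha,Y_i\}\}$. Also, $Y_i\le Y$ if and only if $Y_i\le\beta$.

Put $\alpha'=\max\{\alpha,\sigma_i\}$ and $\beta'=\max\{\beta,\sigma_i\}$. The conditional expectation of $u(Y)I(Y_i\le Y)$ equals

$$\mu(\alpha')(\alpha'-\sigma_i)+\int_{\alpha'}^{\beta'}\mu(y)\frac{\sigma_i}y\,dy\ \le\ \int_{\sigma_i}^{\alpha'}\mu(y)\,dy+\int_{\alpha'}^{\beta'}\mu(y)\frac{\sigma_i}y\,dy.$$

The conditional probability of $Y>y$ is 1 on $[\sigma_i,\alpha')$, is $\sigma_i/y$ on $[\alpha',\beta')$, and vanishes afterwards. Taking expectations proves (13).

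Since $\sum_ix_iI(Y_i\le Y)\ge1$, summing (13) with weights $x_i$ gives

$$u(0)+\int_0^\infty(W\mu-1)S\,dy=Eu(Y)\le\int_0^\infty W\mu S\,dy.$$

All integrals are finite. Hence $EY=\int_0^\infty S\,dy\ge u(0)=\int_0^\infty e^{-H}dy$.

Next, $H(y)=\sum_ix_i[\log(y/\sigma_i)]^+$, so $C=\int_0^\infty H(y)y^{-2}dy$. Put $\gamma=2/C$. Minimizing over $H\ge0$ pointwise shows that

$$e^{-H}+\frac{\gamma^2}{y^2}H\ \ge\ \begin{cases}1,&y\le\gamma,\\ \dfrac{\gamma^2}{y^2}\Big(1+2\log\dfrac y\gamma\Big),&y>\gamma.\end{cases}$$

Integration yields $u(0)+\gamma^2C\ge4\gamma$, that is, $u(0)\ge4/C$.

For (12), add $M$ independent variables with scale 1 and weight 1, and let $Y^*$ be their minimum. The enlarged system has constant $C+M$ and reaches total weight 1 no later than $\min\{Y,Y^*\}$. By the first assertion,

$$\frac4{C+M}\le E\min\{Y,Y^*\}\le E\min\{Y,1\}+S(1)\int_1^\infty y^{-M}dy\le\frac M{M-1}E\min\{Y,1\}.$$

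∎

**Theorem 4** *For every $\varepsilon\in(0,1)$ and every $A<4$ there are a program*

$$\min\{c^\top x:x\ge0,\ P(\omega^\top x\ge1)\ge1-\varepsilon\},\qquad c>0,\quad\Omega\subset\{0,1\}^n,$$

*and a distribution $P$ such that $A\,\hat\psi_\varepsilon(P)<\bar\psi_\varepsilon(P)<\infty$.*

Proof:
Fix $\eta\in(0,1)$ and integers $M\ge2$ and $J,L\ge1$. Put $z_j=(1+\eta)^j$. The variables are $x_{ji}$ with cost $z_j$, for $0\le j<J$ and $1\le i\le L$, and $x_*$ with cost $z_J$. Let $\Omega$ consist of all 0–1 vectors with $\omega_*=1$. The decision $x_*=1$ serves every scenario, so $\bar\psi_\varepsilon\le z_J$.

Let $\xi$ be uniform on $(0,1)$. Let $Y_{ji}$ be independent of each other and of $\xi$, with $\Pr(Y_{ji}>y)=\min\{1,1/(z_jy)\}$. Take for $P$ the law of the vector with $\omega_*=1$ and $\omega_{ji}=I(Y_{ji}\le\xi)$.

*Upper bound for $\hat\psi_\varepsilon$.* Let $\phi_j(\omega)$ be the fraction of zeros among $\omega_{j1},\dots,\omega_{jL}$, and put

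$$h(\omega)=\frac1\varepsilon\max\Big\{1,\ \max_{j<J}z_{j+1}\phi_j(\omega)\Big\}.$$

To verify (3), let $z=E_Rh>1$. If $z\ge z_J$, use $x_*=1$. Otherwise $z_j\le z<z_{j+1}$ for some $j<J$. The $L$ unit vectors of block $j$ have average failure probability $E_R\phi_j\le\varepsilon z/z_{j+1}<\varepsilon$. One of them is therefore feasible, at cost $z_j\le z$.

As $L\to\infty$, the law of large numbers gives $\phi_j\to\min\{1,1/(z_j\xi)\}$ almost surely. Hence $\varepsilon h$, which is bounded by $z_J$, has a limit not exceeding $(1+\eta)\min\{z_J,1/\xi\}$. The mean of this bound is $(1+\eta)(1+\log z_J)$. For $L$ large enough, therefore,

$$\varepsilon\hat\psi_\varepsilon(P)\le(1+\eta)(2+\log z_J).\tag{14}$$

*Lower bound for $\bar\psi_\varepsilon$.* Let $x$ cost at most $z\le\eta z_J$, so that $x_*\le\eta$. Apply Lemma 1 with weights $x_{ji}/(1-x_*)$ and scales $1/z_j$. Then $C\le z/(1-\eta)$, and $x$ fails exactly when $Y>\xi$. So $V(x,P)=E\min\{Y,1\}$, and (12) gives

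$$\pi(z,P)\ge\frac{4(1-1/M)(1-\eta)}{z+M},\qquad0\le z\le\eta z_J.$$

The right-hand side is at most $\varepsilon$ for $z\ge4/\varepsilon$. By (7), for large $J$ and every $L$,

$$\varepsilon\bar\psi_\varepsilon(P)\ge4(1-1/M)(1-\eta)\log\frac{\eta z_J+M}{4/\varepsilon+M}.\tag{15}$$

As $J\to\infty$, the ratio of the right-hand sides of (15) and (14) tends to $4(1-1/M)(1-\eta)/(1+\eta)$. This exceeds $A$ when $M$ is large and $\eta$ is small. ∎

Since $\Phi_\varepsilon\ge\bar\psi_\varepsilon$, the last constant in (10) is sharp as well.

## 4 Simple recourse as a safe substitute

Let $c>0$, let $T\ge0$ be a fixed matrix with nonzero rows $T_k$, and let $\Omega=\mathbb R^m_+$. For the program

$$\psi_\varepsilon(P)=\min\{c^\top x:x\ge0,\ P(Tx\ge\omega)\ge1-\varepsilon\},$$

the simple recourse substitute considered in [2] is

$$\varphi_N(P)=\inf_{x\ge0}\Big\{c^\top x+N\sum_{k=1}^mE_P[\omega_k-T_kx]^+\Big\}.\tag{16}$$

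For $u\ge0$ put $w(u)=\min\{c^\top x:x\ge0,\ Tx\ge u\}$, and let $d(u)$ be a minimizer. The function $w$ is continuous, convex, positively homogeneous and nondecreasing.

A standard argument gives a coefficient that ensures feasibility. If $x$ solves (16) with finite value, a small step along $d(\mathbf 1)$ shows that $N\,V(x,P)\le w(\mathbf 1)$. So $N=w(\mathbf 1)/\varepsilon$ makes $x$ feasible in (1).

A smaller coefficient may suffice to bound the optimal value. Define

$$\rho:=\inf\{r:\ w(U)\le r\text{ a.s. for some random vector }U\text{ with uniform marginals on }[0,1]\}.$$

By Jensen's inequality and monotonicity, $w(\mathbf 1)/2\le\rho\le w(\mathbf 1)$. The sufficiency proof below is a random threshold argument, of the kind used for Lovász's theorem on covers of partite hypergraphs; see [1].

**Theorem 5** *In this setting let $r>0$. Then $\varphi_{r/\varepsilon}(P)\ge\psi_\varepsilon(P)$ for all $P$ on $\mathbb R^m_+$ and all $\varepsilon\in(0,1)$ if and only if $r\ge\rho$.*

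Proof:
Let $r\ge\rho$. Take $r'>r$ and $U$ with uniform marginals and $w(U)\le r'$. Fix $x\ge0$ with $e:=\sum_kE_P[\omega_k-T_kx]^+<\infty$. If $e=0$, then $x$ is feasible in (1). Otherwise put $a=e/\varepsilon$. For every $u\in[0,1]^m$,

$$V(x+a\,d(u),P)\le\sum_kP(\omega_k-T_kx>au_k).$$

With $u=U$, the mean of the right-hand side is at most $e/a=\varepsilon$. Some realization therefore gives a feasible decision of cost at most $c^\top x+r'e/\varepsilon$. Letting $r'\downarrow r$ proves sufficiency.

Conversely, assume the inequality. Let $D=\{u\in[0,1]^m:w(u)\le r\}$, which is compact. Fix an integer $q\ge1$. Let $\nu$ be any distribution on the pairs $(k,s)$ with $1\le k\le m$ and $s\in\{1/q,2/q,\dots,1\}$, and let $\bar s$ be the mean of $s$. We claim that some $u\in D$ satisfies $\nu(u_k<s)\le\bar s$.

This is trivial for $\bar s=1$. Otherwise let $R$ be the law of $s$ times the $k$-th unit vector, and take $\varepsilon=\bar s$. Using $x=0$ in (16) gives $\psi_\varepsilon(R)\le\varphi_{r/\varepsilon}(R)\le r$. If $x$ is optimal for $\psi_\varepsilon(R)$, then $u_k=\min\{T_kx,1\}$ defines the required point.

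Only finitely many patterns $(I(u_k<s))_{k,s}$ occur. By the minimax theorem for matrix games, there is a random vector $U^q\in D$ with $\Pr(U^q_k<s)\le s$ for all pairs $(k,s)$. A weak limit point $U^\infty\in D$, as $q\to\infty$, satisfies this inequality for all $s\in[0,1]$.

Each $U^\infty_k$ thus stochastically dominates the uniform law. Its randomized probability transform $U_k$ is uniform and at most $U^\infty_k$. Then $w(U)\le r$, so $\rho\le r$. ∎

EXAMPLE 3.
If $T$ is the identity matrix, then

$$\rho=\max\Big\{\max_kc_k,\ \tfrac12\sum_kc_k\Big\}.$$

Both terms are lower bounds. If $2\max_kc_k\le\sum_kc_k$, the uniform laws on the intervals $[0,c_k]$ can be coupled to have a constant sum [16]. Otherwise let $c_1$ be the largest cost and take $U_k=1-U_1$ for $k>1$. So, unless one cost exceeds the sum of the others, half of the coefficient $w(\mathbf 1)/\varepsilon$ already gives a valid bound.

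Even so, simple recourse can be far from the best substitute. Let $c=\mathbf 1$, $m\ge2$ and $\varepsilon\le1/2$. Consider the distribution with mass $2\varepsilon/m$ spread uniformly on the unit segment of each coordinate axis and the remaining mass at the origin. It has $\psi_\varepsilon=m/2$ and $\varphi_N\le N\varepsilon$. Hence (16) is safe at this level only if $N\ge m/(2\varepsilon)$.

Now let $P=(1-p)\Delta_0+p\Delta_{\mathbf 1}$ with $0<p\le2\varepsilon/m$. Then $\bar\psi_\varepsilon(P)=mp/\varepsilon$. For every safe $N$,

$$\varphi_N(P)=m\min\{1,Np\}\ge\frac m2\,\bar\psi_\varepsilon(P),$$

whereas (10) gives $\Phi_\varepsilon(P)\le4\bar\psi_\varepsilon(P)$.

## 5 Conclusions

For a probabilistic program with a nonrandom objective, averaging the optimal value over the risk level restores concavity in the distribution. Global contamination bounds then hold for the average without convexity or distributional assumptions.

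For covering programs with $\varepsilon\le1/2$, this average determines the best safe substitute up to the sharp factor 4. The convex program (9) achieves that factor in every dimension. Simple recourse can lose a factor $m/2$ even with its smallest safe coefficient.

Two questions remain open. For the convex programs of Theorem 2, we have only placed the worst ratio $\bar\psi_\varepsilon/\hat\psi_\varepsilon$ between the orders $\log n$ and $n$. Objectives that depend on the distribution are not covered, because the concavity of $\pi(z,\cdot)$ relies on a budget set that is independent of $P$.
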